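\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{Assumption}{Assumption}
\newcommand{\one}{\mathbf 1}
\newcommand{\cM}{\mathcal M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{When RL Transfers Reasoning Strategies:\\
Correlated Prompts, Separability, and Sharp Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

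\begin{document}
\maketitle

\begin{abstract}
A recent theorem of Cheng, Huang, Zhu and Sojoudi describes how reinforcement
learning (RL) transfers between prompts in a two-stage model of reasoning: on
a new prompt, the trained policy is the base policy conditioned on a set of
favored strategies. The theorem assumes orthogonal training features and sends
the training time $t$ to infinity before the KL coefficient $\beta$ goes to
zero. This leaves two questions: on which data does the conclusion hold, and
after how much training? We prove it for all features that realize strategy
validity, with any number of linearly dependent prompts and an exponentially
small error. For the optimizers of the regularized objective, we show that
separability is necessary and sufficient. The favored strategies are then set
by a vertex of the margin polyhedron that solves a weighted $\ell_0$ problem.
For orthogonal features we determine the joint limit in $t$ and $\beta$. The
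favored set emerges in time polynomial in $1/\beta$, whereas the parameters
approach their limit if and only if $t\gg e^{1/\beta}/\beta$. With an ideal
answer decoder and $M$ strategies, the first time has sharp worst-case order
$(\beta\log(1/\beta))^{-(M-1)}$. Before it, RL follows a different transfer
rule, which can give the opposite outcome.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) on one reasoning domain can help a language model
on some other domains and hurt it on others. \citet{cheng} explain both
effects with a policy that first selects a strategy and then produces an
answer. Their main result (Theorem~4.1 there) states that KL-regularized
policy gradient flow, in the limit of a vanishing KL coefficient $\beta$,
conditions the base policy at a target prompt $x'$ on an explicit set
$\cS(x')$ of strategies. Their conclusions on forgetting and on Pass@$N$ rest
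on this formula.

The formula is proved under two restrictions. First, the training features are
orthogonal. The authors note that linear independence suffices, but this still
allows at most $d$ prompts in dimension $d$. With more prompts, the regularized
optimum over all policies need not lie in the model class, and their proof uses
that optimum as its reference point. Second, training runs forever at each
fixed $\beta$, and the dependence of the convergence rate on $\beta$ is left
unspecified. On which training sets does RL transfer by conditioning, and how
long does it take to do so?

We study both questions in the same model. The contributions are the following.
\begin{itemize}
\item We remove orthogonality and linear independence. The flow converges for
arbitrary prompt features, and the transfer formula holds whenever the features
realize strategy validity (Theorem~\ref{thm:transfer}).
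\item We show that separability is the exact condition under which optimal
policies transfer by conditioning. The stable policies that retain the valid
strategies correspond to the vertices of a polyhedron, and the optimal ones
minimize a weighted count of slack constraints (Theorem~\ref{thm:vertex}).
\item For orthogonal features, we prove that the set $\cS(x')$ is selected in
polynomial time. We compute the weights within this set, which in general
differ from the base weights for an exponentially long period, and we find the
exact scale on which the parameters converge (Theorem~\ref{thm:time}).
\item For an ideal decoder, we find the time at which the transfer formula
takes effect, including its leading constant, and the rule that holds before
that time (Theorem~\ref{thm:switch}).
\end{itemize}

\section{The Two-Stage Model of Strategy Selection}

\subsection{Policy and rewards}

The model is that of \citet{cheng}. Given a prompt $x$, the policy draws a
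strategy $z\in[M]$ and then an answer $y$ from a finite set $\cY$, with
\[
\pi_\theta(z|x)\propto e^{\ip{\theta_z}{\phi(x)}},\qquad
\pi_w(y|x,z)\propto e^{\ip{w_y}{\phi(x,z)}}.
\]
The features are fixed vectors in $\mathbb R^d$. Each prompt has nonempty sets
$\cM(x)$ of valid strategies and $\cA(x)$ of correct answers. Write
$R_w(x,z)=\pi_w(\cA(x)|x,z)$. The training prompts are $x_1,\dots,x_n$, and we
abbreviate $\phi_i=\phi(x_i)$, $\cM_i=\cM(x_i)$ and $m_i=|\cM_i|$. The base
policy $\pi_0$ has parameters $(\theta_0,w_0)$. For $S\subseteq[M]$, we write
$\pi_0(\cdot|x,S)$ for its strategy distribution conditioned on $S$.

\subsection{Optimization dynamics}

For $\beta>0$ the two objectives are
\begin{align*}
J_{\rm strategy}&=\frac1n\sum_i\Big[\sum_{z\in\cM_i}\pi_\theta(z|x_i)R_w(x_i,z)
-\beta\KL\big(\pi_\theta(\cdot|x_i)\,\|\,\pi_0(\cdot|x_i)\big)\Big],\\
J_{\rm ans}&=\frac1n\sum_i\sum_{z\in\cM_i}\pi_\theta(z|x_i)\Big[R_w(x_i,z)
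-\beta\KL\big(\pi_w(\cdot|x_i,z)\,\|\,\pi_0(\cdot|x_i,z)\big)\Big].
\end{align*}
Training starts at $(\theta_0,w_0)$ and follows
\begin{equation}\label{eq:flow}
\dot\theta_t=\nabla_\theta J_{\rm strategy}(\theta_t,w_t),\qquad
\dot w_t=\nabla_wJ_{\rm ans}(\theta_t,w_t).
\end{equation}
The increment $\theta_t-\theta_0$ stays in the space
\[
\cH=\Big\{v=(v_z)_{z\in[M]}:\ v_z\in\operatorname{span}\{\phi_1,\dots,\phi_n\},\
\textstyle\sum_zv_z=0\Big\}.
\]
Throughout, we keep the condition that \citet{cheng} place on the answer stage.

\begin{Assumption}[Answer realizability]\label{ass:answer}
There are vectors $\bar w_y$ with
$\ip{\bar w_y}{\phi(x_i,z)}=\one_{y\in\cA(x_i)}-|\cA(x_i)|/|\cY|$ for all $i$,
all $z\in\cM_i$ and all $y\in\cY$.
\end{Assumption}

The instance (features, valid sets, correct answers and base policy) is fixed.
Positive constants $c,C$ may depend on it and may change from line to line, but
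do not depend on $\beta$ or $t$. We write $f\asymp g$ for $cg\le f\le Cg$.
Asymptotic notation refers to $\beta\downarrow0$.

\section{Reasoning Transfer with Correlated Prompts}

\subsection{RL transferability without orthogonality}

Let $\mathbf G$ be the Gram matrix of $\phi_1,\dots,\phi_n$ and $\mathbf G^+$
its pseudoinverse. For a target prompt $x'$, set
\[
c(x',x_i)=\sum_{j}(\mathbf G^+)_{ij}\ip{\phi_j}{\phi(x')},\qquad
\cS(x')=\argmax_{z\in[M]}\sum_ic(x',x_i)\one_{z\in\cM_i}.
\]
For orthogonal features these are the overlaps and the favored set of
\citet{cheng}.

\begin{Assumption}[Strategy realizability]\label{ass:strategy}
There are vectors $v^\star_z$ with
$\ip{v^\star_z}{\phi_i}=\one_{z\in\cM_i}-m_i/M$ for all $i$ and $z$.
\end{Assumption}

After projecting onto the span of the features, we may take $v^\star\in\cH$.
Linearly independent features always satisfy Assumption~\ref{ass:strategy}, but
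the assumption does not limit $n$. For example, it holds when $\phi(x)$ is an
invertible linear image of the validity indicators of $x$ together with any
further coordinates. For general features, we measure the misfit of $v\in\cH$ by
\[
\varepsilon(v)=\max_{i,z,k}\big|\one_{z\in\cM_i}-\one_{k\in\cM_i}
-\ip{v_z-v_k}{\phi_i}\big|.
\]

\begin{thm}[Transferability of RL]\label{thm:transfer}
Under Assumption~\ref{ass:answer}, there is a constant $K$, depending only on
$M$ and the prompt features, such that the following hold.
\begin{enumerate}[label=(\Roman*),leftmargin=*]
\item For every $\beta>0$, the flow converges to a point
$(\theta^\beta_\infty,w^\beta_\infty)$. At all times,
$\|\theta_t-\theta_0\|\le K/\beta$ and
\begin{equation}\label{eq:identity}
\pi_{\theta_t}(z|x')\propto\pi_0(z|x')\prod_i
\left[\frac{\pi_{\theta_t}(z|x_i)}{\pi_0(z|x_i)}\right]^{c(x',x_i)}.
\end{equation}
\item For each $v\in\cH$ there is $C$ such that, for $\beta\le1$ and
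$t\ge e^{C/\beta}$,
\[
\|\beta(\theta_t-\theta_0)-v\|\le K\varepsilon(v)+Ce^{-1/\beta}.
\]
\item If Assumption~\ref{ass:strategy} also holds, then uniformly over
$e^{C/\beta}\le t\le\infty$,
\[
\theta_t=\theta_0+\frac{v^\star}\beta+O\big(\beta^{-1}e^{-1/\beta}\big),
\qquad
\pi_{\theta_t}(\cdot|x')\longrightarrow\pi_0(\cdot|x',\cS(x'))
\quad\text{for every }x'.
\]
\end{enumerate}
\end{thm}

Orthogonal features and $t=\infty$ recover Theorem~4.1 of \citet{cheng}. Their
reward formula and Pass@$N$ theorem use prompt orthogonality only through that
result, so they extend as well.

The proof is in Appendix~\ref{app:transfer}. The difficulty is that the rewards
$R_{w_t}(x_i,z)$ seen by the strategy stage need not be realizable at any time,
including $t=\infty$. Their misfit must be controlled even when some strategies
have exponentially small probability. We write the flow as a weighted
least-squares flow and bound its response to misfit by a constant that is
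\textbf{independent of the weights}, and hence of the policy.

\subsection{When does the optimal policy transfer by conditioning}

We now drop Assumption~\ref{ass:strategy}. Suppose $v\in\cH$ gives all valid
strategies of each $x_i$ the same score $\ip{v_z}{\phi_i}$. Its margins are then
$\gamma_{ik}(v)=\ip{v_z-v_k}{\phi_i}$, where $z\in\cM_i$ and $k\notin\cM_i$. Let
$\cP$ be the polyhedron of all such $v$ with every margin at least $1$. The data
are \emph{separable} if $\cP\ne\emptyset$. Since $\cP$ contains no line, it then
has a vertex. For $v\in\cP$ define
\[
\cS_v(x')=\argmax_{z\in[M]}\ip{v_z}{\phi(x')},\qquad
\ell(v)=\sum_i\sum_{k\notin\cM_i}
\frac{\pi_0(k|x_i)}{\pi_0(\cM_i|x_i)}\,\one_{\gamma_{ik}(v)>1}.
\]
Let $F_\beta(\theta)=J_{\rm strategy}(\theta,w^\beta_\infty)$ on $\theta_0+\cH$.
A point is \emph{stable} if the gradient of $F_\beta$ vanishes there and the
Hessian is negative semidefinite. A sequence $\theta^\beta$ with
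$\beta\downarrow0$ is \emph{retaining} if
$\liminf\pi_{\theta^\beta}(z|x_i)>0$ for all $i$ and all $z\in\cM_i$.

\begin{thm}[Separability is the exact condition]\label{thm:vertex}
Under Assumption~\ref{ass:answer}:
\begin{enumerate}[label=(\Roman*),leftmargin=*]
\item \textbf{Necessity.} If $\cP=\emptyset$, no sequence of parameters
satisfies $\pi_\theta(\cdot|x_i)\to\pi_0(\cdot|x_i,\cM_i)$ for all $i$.
\item \textbf{Stable policies.} If $\cP\ne\emptyset$, every retaining sequence
of stable points has a subsequence along which, for a vertex $v$ of $\cP$,
\begin{equation}\label{eq:vertex}
\theta^\beta=\theta_0+\frac v\beta+O(e^{-c/\beta}),\qquad
\pi_{\theta^\beta}(\cdot|x')\longrightarrow\pi_0(\cdot|x',\cS_v(x'))
\quad\text{for every }x'.
\end{equation}
Conversely, for every vertex $v$ there are local maximizers of $F_\beta$
satisfying \eqref{eq:vertex}.
\item \textbf{Optimal policies.} If $\cP\ne\emptyset$, global maximizers of
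$F_\beta$ exist, every sequence of them is retaining, and the vertices they
yield in (II) minimize $\ell$ over $\cP$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:vertex}. Under
Assumption~\ref{ass:strategy}, every constraint is tight at $v^\star$, so
$v^\star$ is the only vertex and $\cS_{v^\star}=\cS$. In general, \textbf{a
vanishing KL penalty favors solutions with many margins equal to one}. The
weights in $\ell$ come from the base policy, so the base policy can also decide
which strategies survive on a target.

For example, let $M=2$ and let only strategy $1$ be valid on three prompts with
features $(1,0)$, $(0,1)$ and $(\frac13,\frac13)$. In the coordinate $v_1-v_2$,
the vertices are $(2,1)$ and $(1,2)$. The maximum-margin point
$(\frac32,\frac32)$ is not a vertex. On a target with feature $(1,-1)$, the
optimal policy selects strategy $1$ with probability tending to one if the base
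policy is more accurate on $x_1$ than on $x_2$. It selects strategy $2$ if the
accuracies are reversed. Thus, under separability alone, no favored set that
ignores the base policy can describe the optimum.

\section{Time Scales of Transfer and Forgetting}

We return to orthogonal features and let the training time $t=t(\beta)$ vary as
$\beta\downarrow0$. We call the decoder \emph{ideal} if $\cA(x_i)=\cY$ for all
$i$, so that a training response succeeds exactly when its strategy is valid.

\begin{Assumption}[Orthogonal training data]\label{ass:orth}
The $\phi_i$ are nonzero and pairwise orthogonal, and $m_i<M$ for all $i$.
Either the decoder is ideal, or the answer features $\phi(x_i,z)$ with
$i\in[n]$ and $z\in\cM_i$ are nonzero and pairwise orthogonal.
\end{Assumption}

This implies Assumptions~\ref{ass:answer} and~\ref{ass:strategy}. Write
$\kappa_i=\|\phi_i\|^2/n$.

\subsection{Selection is polynomial and convergence is exponential}

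\begin{thm}[Transfer at finite training time]\label{thm:time}
Under Assumption~\ref{ass:orth}, there is a constant $A$ such that the
following hold for every target $x'$.
\begin{enumerate}[label=(\Roman*),leftmargin=*]
\item If $t\ge\beta^{-A}$, then $\pi_{\theta_t}(\cS(x')|x')\to1$.
\item If $t\ge\beta^{-A}$ and $\beta\log t\to\tau\in[0,1)$, then
$\pi_{\theta_t}(\cdot|x')$ tends to the distribution proportional to
\[
\pi_0(z|x')\,\one_{z\in\cS(x')}\prod_{i:\,z\notin\cM_i}
\left[\frac{m_i\,\pi_0(\cM_i|x_i)}{M\kappa_i(1-\tau)\,\pi_0(z|x_i)}
\right]^{c(x',x_i)}.
\]
\item $\theta_t-\theta^\beta_\infty\to0$ if and only if
$\beta e^{-1/\beta}t\to\infty$.
\end{enumerate}
\end{thm}

The two halves of the transfer formula therefore have different costs.
\textbf{RL finds the favored strategies in polynomial time, but in general it
needs exponential time to restore the base preferences among them.} In between,
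the invalid strategies of each training prompt have asymptotically equal
probabilities, whatever their base probabilities were. The identity
\eqref{eq:identity} passes this distortion to the target.

Part (I) can fail for linearly independent features. Take an ideal decoder,
$M=2$, $\theta_0=0$, $\cM_1=\cM_2=\{1\}$, $\phi_1=(1,0)$, $\phi_2=(2,1)$ and
$\phi(x')=(1,2)$. Then $v_1^\star-v_2^\star=(1,-1)$, so $\cS(x')=\{2\}$. The
vector $\omega=\theta_1-\theta_2$ obeys
\[
\dot\omega=\sum_{i=1}^2\pi_\theta(1|x_i)\pi_\theta(2|x_i)
\big(1-\beta\ip\omega{\phi_i}\big)\phi_i .
\]
While both $\ip\omega{\phi_i}$ are at most $1/\beta$, we have
$0\le\omega_2\le\omega_1/2$ and $\dot\omega_1\le3e^{-\omega_1}$, so both are at
most $\frac52\log(1+3t)$. For small $\beta$ this persists until
$t=e^{1/(3\beta)}$, and $\pi_{\theta_t}(\cS(x')|x')\le\frac12$ throughout.

\subsection{The exact onset of the transfer formula}

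For an ideal decoder we can locate the polynomial time exactly. Let
\[
\cT_i=\argmax_{z\in\cM_i}\pi_0(z|x_i),\qquad j_i=|\cT_i|,\qquad
\rho_i=\frac{M-m_i}{j_i}.
\]
Set $T_i=0$ if $\cT_i=\cM_i$. Otherwise, for $z\in\cM_i\setminus\cT_i$, let
$\Delta_{iz}=1/\pi_0(z|x_i)-1/\max_{k\in\cM_i}\pi_0(k|x_i)$, and set
\begin{equation}\label{eq:T}
T_i=\frac{j_i}{\kappa_i\,\big(\rho_i\beta\log\frac1\beta\big)^{1+\rho_i}}
\int_0^{\min_z\Delta_{iz}}\Big[\zeta^{M-m_i}\prod_{k\in[M]}\pi_0(k|x_i)
\prod_{z\in\cM_i\setminus\cT_i}(\Delta_{iz}-\zeta)\Big]^{1/j_i}d\zeta .
\end{equation}

\begin{thm}[Collapse and recovery]\label{thm:switch}
Let Assumption~\ref{ass:orth} hold with an ideal decoder, and fix
$\eta\in(0,1)$. Suppose $t\to\infty$ and each prompt is either \emph{early},
meaning $t\le(1-\eta)T_i$ for all small $\beta$, or \emph{late}, meaning
$t\ge(1+\eta)T_i$ for all small $\beta$. Then $\pi_{\theta_t}(\cdot|x_i)$ tends
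to $\pi_0(\cdot|x_i,\cT_i)$ on early prompts and to $\pi_0(\cdot|x_i,\cM_i)$ on
late prompts. On every target $x'$, the probability of the set
\[
\argmax_{z\in[M]}\Big\{
\sum_{i\ \rm early}c(x',x_i)\,\frac{\rho_i\one_{z\in\cT_i}+\one_{z\in\cM_i}}{1+\rho_i}
+\sum_{i\ \rm late}c(x',x_i)\,\one_{z\in\cM_i}\Big\}
\]
tends to one.
\end{thm}

Theorems~\ref{thm:time} and~\ref{thm:switch} are proved in
Appendix~\ref{app:time}. \citet{cheng} contrast RL, which credits every valid
strategy, with supervised fine-tuning (SFT), which credits the demonstrated one.
Theorem~\ref{thm:switch} shows that the early score mixes the two. \textbf{When
most strategies are invalid and $j_i=1$, early RL transfers almost like SFT on
the base policy's preferred valid strategy.}

\begin{coro}\label{cor:sharp}
Under Assumption~\ref{ass:orth} with an ideal decoder,
$\pi_{\theta_t}(\cS(x')|x')\to1$ whenever
$t\ge C(\beta\log\frac1\beta)^{-(M-1)}$. For every $M\ge4$ there are an instance
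and a target with $\cS(x')=\cM(x')$ such that
$\pi_{\theta_t}(\cM(x')|x')\to0$ whenever $t\to\infty$ and
$t\le c(\beta\log\frac1\beta)^{-(M-1)}$.
\end{coro}

\begin{proof}
If $T_i>0$, then $m_i\ge2$ and $\rho_i\le M-2$. This gives the first claim. For
the second, take orthonormal $\phi_1,\phi_2$ and $\cM_i=\{i,3\}$, and let the
base policy prefer strategy $i$ to strategy $3$ on $x_i$. Then $\rho_i=M-2$. Let
$\phi(x')=\phi_1+\phi_2$ and $\cM(x')=\{3\}$. Strategies $1$ and $2$ always have
score $1$. Strategy $3$ has score $2/(M-1)<1$ when both prompts are early, and
score $2$ when both are late.
\end{proof}

\section{Related Work}

\paragraph{Strategy selection and collapse.}
The model, the orthogonal case of \eqref{eq:identity}, and the conditioning
formula are due to \citet{cheng}. We also borrow their use of reciprocal
exponentiated logits, which they apply to SFT. \citet{chenlizou} study pattern
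selection in a tabular two-stage policy. Collapse onto few outcomes without
regularization is remarked on by \citet{cheng} and analyzed by \citet{sinha}
and \citet{huangxuli}. Theorem~\ref{thm:switch} determines how long the collapse
lasts under a small KL penalty and how it acts on other prompts.

\paragraph{Convergence of regularized policy gradient.}
\citet{mei} prove linear convergence for tabular softmax policies with entropy
regularization, and \citet{chensiska} treat log-linear policies under a
realizability assumption. Parts (I) and (II) of Theorem~\ref{thm:transfer} need
no realizability of the strategy rewards. \citet{huangfoster} construct bandits
on which policy gradient needs exponentially many steps to reach near-optimal
reward, with or without a KL penalty. Our exponential scale concerns the
parameters and target behavior, and it applies to every instance satisfying
Assumption~\ref{ass:orth}.

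\paragraph{Implicit bias on separable data.}
Gradient descent on the logistic loss selects the maximum-margin direction
\citep{soudry}, and \citet{he} prove such a limit for unregularized
binary-reward updates under a margin condition. The constraints defining $\cP$
appear in the analysis of next-token prediction by \citet{thrampoulidis}, where
the minimum-norm point is selected. Theorem~\ref{thm:vertex} shows that the KL
penalty selects vertices. Its proof uses the standard form of the objective as a
reverse KL divergence \citep{korbak}, which \citet{dymetman} uses to explain
mode collapse under misspecification.

\paragraph{Successive projections.}
Projections onto finitely many hyperplanes, taken in any order, have bounded
orbits \citep{adw,meshulam}; see \citet{bauschke} for extensions and
\citet{gunturk} for the finite length of orbits of relaxed projections onto
subspaces. Lemma~\ref{lem:stable} is a continuous-time counterpart of these
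results, and we prove it directly.

\section{Conclusion and Discussion}

Transfer by conditioning holds along the RL flow for all realizable features,
and it holds for optimal policies exactly on separable data. With orthogonal
features, the favored strategies appear after polynomial time and their final
weights after exponential time. Before the first of these times, a target can be
forgotten even though the limiting policy selects a valid strategy for it with
probability one.

Several questions remain. On separable data that are not realizable, we do not
determine which stationary point the flow reaches, nor whether it is stable and
retaining. With learned answers, we do not identify the best exponent $A$ in
Theorem~\ref{thm:time}. All results concern exact gradient flow on a fixed
instance and do not account for sampling noise.

\appendix

\section{Proofs for Transfer without Orthogonality}\label{app:transfer}

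\subsection{Weighted least-squares flows}

\begin{lemma}[Stability for arbitrary weights]\label{lem:stable}
Let $(\psi_e)$ be a finite family of vectors with span $W$. There is $K$,
depending only on this family, with the following property. Suppose
$p_e(t)\ge0$ and $b_e(t)\in[-\varepsilon,\varepsilon]$ are continuous, and
\begin{equation}\label{eq:wls}
\dot\xi=\sum_ep_e\big(b_e-\ip{\psi_e}\xi\big)\psi_e,\qquad \xi(t_0)\in W.
\end{equation}
Let $\lambda\ge0$ satisfy $\sum_ep_e(t)\ip{\psi_e}\zeta^2\ge\lambda\|\zeta\|^2$
for all $\zeta\in W$ and $t\ge t_0$. Then
\[
\|\xi(t)\|\le e^{-\lambda(t-t_0)}\|\xi(t_0)\|+K\varepsilon .
\]
\end{lemma}

\begin{proof}
Discard zero vectors and normalize the others. This rescales the weights and
changes $\varepsilon$ by a constant factor. For a trajectory $\xi$, let
$\Lambda=\int\sum_ep_e|\ip{\psi_e}\xi|\,dt$, and let $P_W$ be the orthogonal
projection onto $W$. We first show that, when $b=0$,
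\begin{equation}\label{eq:length}
\Lambda\le K\|P_W\xi(t_0)\|
\end{equation}
on every time interval, for all weights and all initial points. By variation of
constants, \eqref{eq:length} implies
$\Lambda\le K(\|P_W\xi(t_0)\|+\int\|f\|)$ when a forcing term $f$ is added to
the homogeneous equation.

We use induction on $\dim W$, the case of dimension zero being trivial. Let $K'$
work for all subfamilies with a smaller span. For a unit vector $\zeta\in W$, put
\[
E_\zeta=\{e:\ip{\psi_e}\zeta=0\},\qquad
\delta_\zeta=\tfrac12\min_{e\notin E_\zeta}|\ip{\psi_e}\zeta|,\qquad
\eta_\zeta=\frac{\delta_\zeta}{2K'+2}.
\]
Start from a unit vector of $W$ within distance $\eta_\zeta$ of $\zeta$, and stop
if $\|\xi-\zeta\|$ reaches $\delta_\zeta$. Let
\[
D=\tfrac12(1-\|\xi\|^2)=\int\sum_ep_e\ip{\psi_e}\xi^2dt\le\tfrac12 .
\]
The indices outside $E_\zeta$ have $|\ip{\psi_e}\xi|\ge\delta_\zeta$, so they
contribute at most $D/\delta_\zeta$ to $\Lambda$. Regard their terms as forcing
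for the subfamily $E_\zeta$, whose span is orthogonal to $\zeta$. The induction
hypothesis gives
\[
\Lambda\le K'\eta_\zeta+(K'+1)D/\delta_\zeta .
\]
If the trajectory stops, it has moved at least $\delta_\zeta-\eta_\zeta$. Then
$\Lambda\ge\delta_\zeta-\eta_\zeta$, which forces $D\ge\delta_\zeta^2/(2K'+2)$.

Finitely many of the open balls with centers $\zeta$ and radii $\eta_\zeta$
cover the unit sphere of $W$. Hence there are $C<\infty$ and $\vartheta<1$ such
that each such run contributes at most $C$ to $\Lambda$, and has norm at most
$\vartheta$ if it stops. Rescale and restart at each stop. The stopping times
cannot accumulate, because a nonzero solution of a linear equation does not
reach zero. The component of $\xi$ orthogonal to $W$ plays no role, so
\eqref{eq:length} follows with $K=C/(1-\vartheta)$.

Now let $\Phi(t,s)$ be the propagator of the homogeneous equation. We have
$\|\Phi(t,t_0)\xi(t_0)\|\le e^{-\lambda(t-t_0)}\|\xi(t_0)\|$. For a unit vector
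$\zeta$,
\[
\ip\zeta{\xi(t)-\Phi(t,t_0)\xi(t_0)}
=\int_{t_0}^t\sum_ep_e(s)b_e(s)\ip{\psi_e}{\Phi(t,s)^\top\zeta}\,ds .
\]
The matrix $\sum_ep_e\psi_e\psi_e^\top$ is symmetric. Therefore
$\Phi(t,s)^\top\zeta$, as $s$ decreases from $t$, solves the homogeneous
equation with the weights reversed in time. By \eqref{eq:length}, the integral
is at most $K\varepsilon$.
\end{proof}

\subsection{Proof of RL transferability}

For $e=(i,z,k)$ with $z<k$, define $\psi_e$ by
$\ip{\psi_e}v=\ip{v_z-v_k}{\phi_i}$. These vectors span $\cH$. Let
$r_{iz}=\one_{z\in\cM_i}R_w(x_i,z)$. Differentiating the softmax gives
\begin{equation}\label{eq:grad}
\nabla_\theta J_{\rm strategy}
=\frac1n\sum_{e=(i,z,k)}\pi_\theta(z|x_i)\pi_\theta(k|x_i)
\big(r_{iz}-r_{ik}-\beta\ip{\psi_e}{\theta-\theta_0}\big)\psi_e .
\end{equation}
We use Theorem~2.2 of \citet{absil} in the following form. If $\Psi$ is real
analytic and a bounded $C^1$ curve $\chi$ satisfies
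$\frac d{dt}\Psi(\chi)\le-\delta\|\nabla\Psi(\chi)\|\|\dot\chi\|$ for some
$\delta>0$ and $\frac d{dt}\Psi(\chi)<0$, then $\chi(t)$ converges.

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
By \eqref{eq:grad}, $\beta(\theta_t-\theta_0)$ solves \eqref{eq:wls} with
$|b_e|\le1$ and starts at zero. Lemma~\ref{lem:stable} with $\lambda=0$ gives
$\beta\|\theta_t-\theta_0\|\le K$.

The answer gradient has the same form. Its indices are $(i,z,y,y')$ with
$z\in\cM_i$, its vectors represent $w\mapsto\ip{w_y-w_{y'}}{\phi(x_i,z)}$, and
its weights are $\pi_\theta(z|x_i)\pi_w(y|x_i,z)\pi_w(y'|x_i,z)/n$. Let
$w^\star$ be the projection of $\bar w$ onto the span of these vectors, and set
$w_\infty^\beta=w_0+w^\star/\beta$. By Assumption~\ref{ass:answer},
$\beta(w_t-w^\beta_\infty)$ solves \eqref{eq:wls} with $b=0$, so its norm does
not increase. The flow therefore exists for all time, and every probability in
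the weights is at least $ce^{-C/\beta}$. Lemma~\ref{lem:stable} now applies to
both blocks with $\lambda=c\beta e^{-C/\beta}$. In particular,
\begin{equation}\label{eq:answer}
\|w_t-w_\infty^\beta\|\le C\beta^{-1}e^{-\lambda t},\qquad
1-R_{w^\beta_\infty}(x_i,z)\le Ce^{-1/\beta}\quad(z\in\cM_i).
\end{equation}
The second bound holds because $w^\beta_\infty$ multiplies the base odds of a
correct answer by $e^{1/\beta}$.

To prove convergence, fix $\beta$ and put $\varsigma=e^{-\lambda t}$. By
\eqref{eq:grad} and \eqref{eq:answer},
$\|\dot\theta-\nabla F_\beta(\theta)\|\le B\varsigma$ for some $B$. Let
$\Psi(\theta,\varsigma)=-F_\beta(\theta)+(B^2+1)\varsigma^2/(4\lambda)$. Then
$\dot\Psi\le-\frac12(\|\nabla F_\beta\|^2+\varsigma^2)$. Both $\|\nabla\Psi\|$
and $\|(\dot\theta,\dot\varsigma)\|$ are bounded by a fixed multiple of
$\|\nabla F_\beta\|+\varsigma$, so the cited theorem shows that $\theta_t$
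converges.

The projection of $\phi(x')$ onto the span of the training features is
$\sum_ic(x',x_i)\phi_i$. Hence
\begin{equation}\label{eq:project}
\ip{v_z}{\phi(x')}=\sum_ic(x',x_i)\ip{v_z}{\phi_i}\qquad(v\in\cH).
\end{equation}
Taking $v=\theta_t-\theta_0$ and exponentiating gives \eqref{eq:identity}. This
proves (I).

For (II), let $t_0=2/(\beta\lambda)$. By \eqref{eq:answer},
$|r_{iz}-\one_{z\in\cM_i}|\le Ce^{-1/\beta}$ for $t\ge t_0$. From then on,
$\xi=\beta(\theta_t-\theta_0)-v$ solves \eqref{eq:wls} with
$|b_e|\le\varepsilon(v)+Ce^{-1/\beta}$, and $\|\xi(t_0)\|\le K+\|v\|$.
Lemma~\ref{lem:stable} gives the claim for $t\ge2t_0$, and
$2t_0\le e^{C/\beta}$ when $\beta\le1$.

For (III), use $\varepsilon(v^\star)=0$. The target policy is then proportional
to $\pi_0(z|x')\exp(\ip{v^\star_z}{\phi(x')}/\beta+o(1))$. By
\eqref{eq:project}, the maximizers of $\ip{v_z^\star}{\phi(x')}$ form $\cS(x')$.
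\end{proof}

\section{Proof of the Separability Theorem}\label{app:vertex}

Here $r_{iz}$ is evaluated at $w^\beta_\infty$, so
$r_{iz}=\one_{z\in\cM_i}+O(e^{-1/\beta})$. For a parameter $\theta^\beta$, write
$v^\beta=\beta(\theta^\beta-\theta_0)$, $\pi_{iz}=\pi_{\theta^\beta}(z|x_i)$ and
$u_{iz}=r_{iz}-\ip{v^\beta_z}{\phi_i}$. Both $\E_i$ and a bar denote the mean
over $z\sim\pi_i$. For a direction $h\in\cH$, let $D_{iz}=\ip{h_z}{\phi_i}$.
Direct differentiation gives
\begin{align}
n\,\partial_hF_\beta&=\sum_i\E_i\big[D_i(u_i-\bar u_i)\big],\label{eq:first}\\
n\,\partial_h^2F_\beta&=\sum_i\E_i\big[(D_i-\bar D_i)^2(u_i-\bar u_i-\beta)\big].
\label{eq:second}
\end{align}
Neither expression changes when a constant is added to $D_i$.

\begin{proof}[Proof of Theorem~\ref{thm:vertex}]
\emph{Step 1: necessity.} Along a sequence as in (I), logit differences between
valid strategies are bounded, and differences between valid and invalid
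strategies tend to $+\infty$. The projection of $\theta$ onto the span of the
$\psi_e$ joining two valid strategies is therefore bounded. Subtract it, and
project the result onto $\cH$. Far enough along the sequence, this gives a point
of $\cP$, which proves (I). From now on, fix $\tilde v\in\cP$.

\emph{Step 2: limits lie in $\cP$.} A stationary point gives a constant solution
of \eqref{eq:wls} with positive weights and $|b_e|\le1$. Lemma~\ref{lem:stable}
yields $\|v^\beta\|\le K$. Given a retaining sequence of stable points, pass to a
subsequence with $v^\beta\to v$. Retention implies that every $z\in\cM_i$
maximizes $\ip{v_z}{\phi_i}$. Thus the margins of $v$ are defined and
nonnegative. Since $\pi_i$ concentrates on these maximizers, for $k\notin\cM_i$
we have
\begin{equation}\label{eq:margins}
\beta\log\pi_{ik}\to-\gamma_{ik}(v),\qquad
\bar u_i-u_{ik}=\bar r_i-\gamma_{ik}(v)+o(1).
\end{equation}
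Use \eqref{eq:first} with $h=\tilde v$, shifting $D_i$ to vanish on $\cM_i$:
\[
0=\sum_i\sum_{k\notin\cM_i}\pi_{ik}\,\gamma_{ik}(\tilde v)
\big(\bar r_i-\gamma_{ik}(v)+o(1)\big).
\]
Suppose the least margin $\gamma$ of $v$ is below $1$. Then
$\liminf\bar r_i>\gamma$ for all $i$. Indeed, this is retention if $\gamma=0$,
and $\bar r_i\to1$ if $\gamma>0$. The terms with margin $\gamma$ are therefore
positive, and by \eqref{eq:margins} they dominate the others exponentially. This
is a contradiction. Hence $v\in\cP$ and $\bar r_i\to1$.

\emph{Step 3: limits are vertices.} Otherwise, $v\pm h\in\cP$ for some nonzero
$h\in\cH$. After a shift, $D_i$ vanishes on $\cM_i$ and on every $k$ with
$\gamma_{ik}(v)=1$. Let $Q_i=\E_i[D_i^2]$. Since $h\ne0$, we have $\sum_iQ_i>0$.
The invalid mass tends to zero, so Cauchy--Schwarz gives
$(\E_i|D_i|)^2=o(Q_i)$. Expanding \eqref{eq:second} and using
\eqref{eq:margins}, we obtain
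\[
n\,\partial_h^2F_\beta=\sum_i\sum_{k\notin\cM_i}\pi_{ik}D_{ik}^2
\big(\gamma_{ik}(v)-1\big)+o\Big(\sum_iQ_i\Big)>0
\]
for small $\beta$. This contradicts stability.

\emph{Step 4: the error at a vertex.} Let $v$ be any vertex, and consider any
parameters with $\xi:=v^\beta-v\to0$. Call a strategy \emph{tight} at $x_i$ if it
is valid or has margin $1$ under $v$. Choose $\delta\in(0,1]$ such that all other
margins are at least $1+\delta$. For $e=(i,z,k)$, put $p_e=\pi_{iz}\pi_{ik}$ and
$b_e=r_{iz}-r_{ik}-\ip{\psi_e}v$.

If $z$ and $k$ are both tight, then $b_e=O(e^{-1/\beta})$. Otherwise $b_e=O(1)$
and $p_e\le e^{-(1+\delta-o(1))/\beta}$. Pairs joining a valid strategy to a
tight one have $p_e\ge e^{-(1+o(1))/\beta}$, and their vectors span $\cH$ because
$v$ is a vertex. By \eqref{eq:grad},
\[
n\ip{\nabla F_\beta}\xi
\le\frac12\sum_ep_eb_e^2-\frac12\sum_ep_e\ip{\psi_e}\xi^2
\le e^{-(1+\delta-o(1))/\beta}-e^{-(1+o(1))/\beta}\|\xi\|^2 .
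\]
For small $\beta$, this is negative if $\|\xi\|\ge e^{-\delta/(3\beta)}$.
Stationary points with $v^\beta\to v$ therefore satisfy
$\|\xi\|<e^{-\delta/(3\beta)}$, which gives \eqref{eq:vertex}. The same
inequality shows that the maximum of $F_\beta$ over the ball
$\|\xi\|\le e^{-\delta/(3\beta)}$ is attained in its interior. This completes (II).

\emph{Step 5: global maximizers.} Run gradient ascent flow on $F_\beta$ from any
point of $\theta_0+\cH$. By Lemma~\ref{lem:stable} it is bounded, so its weights
are bounded below. A second application gives
$\limsup_{t\to\infty}\beta\|\theta-\theta_0\|\le K$. Since $F_\beta$ does not
decrease along this flow, its supremum is attained in the compact ball
$\beta\|\theta-\theta_0\|\le K$.

Let $\pi^*_{iz}\propto\pi_0(z|x_i)e^{r_{iz}/\beta}$ and $f(s)=s\log s-s+1\ge0$.
Maximizing $F_\beta$ is equivalent to minimizing
\[
\mathcal K(\theta)=\sum_i\KL(\pi_i\|\pi^*_i)
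=\sum_{i,z}\pi^*_{iz}\,f(\pi_{iz}/\pi^*_{iz}).
\]
For $k\notin\cM_i$ we have
$\pi^*_{ik}=(1+o(1))e^{-1/\beta}\pi_0(k|x_i)/\pi_0(\cM_i|x_i)$. Take any
$v'\in\cP$. At $\theta_0+v'/\beta$, the ratio $\pi_{iz}/\pi^*_{iz}$ equals
$1+O(\beta^{-1}e^{-1/\beta})$ on strategies that are tight under $v'$, and tends
to zero on the others. Since $f(1)=f'(1)=0$ and $f(0^+)=1$,
\[
\mathcal K(\theta_0+v'/\beta)=e^{-1/\beta}\big(\ell(v')+o(1)\big).
\]
Global maximizers thus have $\mathcal K\to0$, and they are retaining by
Pinsker's inequality. Along a subsequence satisfying \eqref{eq:vertex}, the
strategies that are not tight under $v$ contribute
$e^{-1/\beta}(\ell(v)+o(1))$ to $\mathcal K$. Hence $\ell(v)\le\ell(v')$, which
proves (III).
\end{proof}

\section{Proofs for the Time Scales}\label{app:time}

\subsection{Dynamics on one training prompt}

Under Assumption~\ref{ass:orth}, the training prompts evolve independently. Fix
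a prompt, drop its index, and rescale time so that $\kappa=1$. Write $V$ and $I$
for its valid and invalid sets, $m=|V|$, $k=|I|$, $\mu=\pi_0(\cdot|x)$,
$\Pi=\prod_z\mu_z$ and $L=\log(1/\beta)$. The logit increments
$a_z=\ip{\theta_{t,z}-\theta_{0,z}}{\phi}$ start at zero, sum to zero, and satisfy
\begin{equation}\label{eq:one}
\dot a_z=\pi_z(u_z-\bar u),\qquad u_z=r_z(t)-\beta a_z,\qquad
\pi_z=\frac{\mu_ze^{a_z}}Z,\qquad Z=\sum_z\mu_ze^{a_z}.
\end{equation}
Here $r_z\in[0,1]$, $r=0$ on $I$, and bars denote means under $\pi$. We have
$|\beta a_z|\le C$ by Lemma~\ref{lem:stable}. Define
\[
q=\pi(I),\qquad G_V=\max_Va-\min_Va,\qquad G_I=\max_Ia-\min_Ia,\qquad
g=\frac1m\sum_Va_z-\frac1k\sum_Ia_z .
\]

We use the variables $Y_z=1/(\mu_ze^{a_z})$ and the clock
$s=\int_0^tZ^{-1}$. A prime denotes $d/ds$. From \eqref{eq:one},
\begin{equation}\label{eq:Y}
\prod_zY_z=\frac1\Pi,\qquad Y_z'=\bar u-u_z,\qquad
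(Y_z-Y_l)'=r_l-r_z-\beta(a_l-a_z).
\end{equation}
Since $g=-\frac M{mk}\sum_Ia_l$, we also have
\begin{equation}\label{eq:g}
\dot g=\frac M{mk}\sum_{l\in I}\pi_lY_l'.
\end{equation}
Two facts will be used repeatedly.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item The AM--GM inequality gives $Z\ge c$, so $s\le Ct$. Since $|Y_z'|\le C$, we
have $Y_z\le C(1+s)$. The fixed product then gives $|a_z|\le C\log(2+s)$,
$Z\le C(1+s)^{M-1}$ and $t\le C(1+s)^M$.
\item Suppose $r_z\equiv r_l$ and $\mu_l\ge\mu_z$. Then $D=Y_z-Y_l$ satisfies
$D(0)\ge0$ and $D'=-\beta\log(\mu_zY_z/(\mu_lY_l))$. This derivative is
nonnegative whenever $D\le0$. Hence $D\ge0$ and $D'\le C\beta$ at all times.
Moreover, $D'\le0$ whenever $Y_z/Y_l\ge\mu_l/\mu_z$.
\end{enumerate}

\subsection{The balanced phase}

We say that the system is \emph{balanced at $t_*=t_*(\beta)$} if, with $s_*$ the
corresponding clock value,
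\[
\beta^{-1}\le s_*\le\beta^{-C},\qquad G_V(t_*)\le C,\qquad
Y_l(t_*)\asymp s_*\ \ (l\in I),
\]
and $r_z(t)\ge1-\beta^2$ for all $z\in V$ and $t\ge t_*$. Let
$X=a-(\one_V-m/M)/\beta$.

\begin{lemma}\label{lem:late}
Suppose the system is balanced at $t_*$. Let $t=t(\beta)$ satisfy $t-t_*\ge ct$
and $t/s_*^{M/m}\to\infty$. Then:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $G_V(t)\to0$, $G_I(t)\le C$, and $g(t)=(1+o(1))\min\{\log t,1/\beta\}$.
\item If $\beta\log t\to\tau<1$, then
$\pi_l(t)=(1+o(1))\,m/[M(1-\tau)(t-t_*)]$ for all $l\in I$.
\item $X(t)\to0$ if and only if $\beta e^{-1/\beta}t\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: growth of the gap.} At $t_*$, the fixed product gives
$Y_z\asymp s_*^{-k/m}$ on $V$. Thus $e^g\asymp1/q\asymp s_*^{M/m}$, and (F1)
gives $Y_l'=1-o(1)$ on $I$. Let $t_1\le\infty$ be the first later time at which
$\min_IY_l'=\beta$.

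On $[t_*,t_1]$ all invalid $Y_l$ increase. For an invalid pair as in (F2), the
ratio $Y_z/Y_l=1+D/Y_l$ cannot increase while it exceeds $\mu_l/\mu_z$. Hence
$G_I\le C$. The fixed product also gives $\min_VY_z\le Cs_*^{-k/m}$, so
\[
q\le Cs_*^{-M/m}\le C\beta^{1+\nu},\qquad \nu:=\min\{1,k/m\}.
\]
Let $\bar a_V$ be the mean of $a$ under $\pi(\cdot|V)$. For $z\in V$,
\[
\dot a_z=-\beta\pi_z(a_z-\bar a_V)+O(q+\beta^2),\qquad \pi_z\ge ce^{-G_V}.
\]
Apply this to the largest and smallest valid logit increments. Almost
everywhere, $\dot G_V\le-c\beta G_Ve^{-G_V}+C\beta^{1+\nu}$. So $G_V$ stays
bounded, and
\begin{equation}\label{eq:GV}
G_V(t')\le Ce^{-c\beta(t'-t_*)}+C\beta^\nu
\end{equation}
for as long as $q\le C\beta^{1+\nu}$. On $[t_*,t_1]$ we therefore have
$Y_l'=1-\beta g+O(\beta)$ and $\pi_le^g\asymp1$ for $l\in I$. Together with
\eqref{eq:g} and $Y_l'\ge\beta$, this gives
\begin{equation}\label{eq:eg}
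c\beta\le\frac d{dt}e^g\le C,\qquad g\le\frac1\beta+C .
\end{equation}
It follows that $t_1$ is finite, $g(t_1)=1/\beta+O(1)$, $\|X(t_1)\|\le C$, and
$ce^{1/\beta}\le t_1\le Ce^{1/\beta}/\beta$.

\emph{Step 2: relaxation.} After $t_*$, the vector $X$ solves \eqref{eq:wls}.
The vectors are differences of coordinate vectors, the weights are
$\beta\pi_z\pi_l$, and $|b_e|\le\beta$. By Lemma~\ref{lem:stable},
$\|X\|\le C$ after $t_1$. Hence $\pi_l\asymp e^{-1/\beta}$ on $I$ and
$\pi_z\asymp1$ on $V$, and \eqref{eq:GV} holds for all $t'\ge t_*$. The quadratic
form in the lemma is $\beta\operatorname{Var}_\pi(\zeta)$, which is at least
$\beta(\min_z\pi_z)\|\zeta\|^2$ when $\sum_z\zeta_z=0$. Therefore
\begin{equation}\label{eq:X}
\|X(t')\|\le C\exp\big(-c\beta e^{-1/\beta}(t'-t_1)\big)+C\beta
\qquad(t'\ge t_1).
\end{equation}

\emph{Step 3: proof of (a).} Since $t\ge\beta^{-M/m}$, \eqref{eq:GV} gives
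$G_V(t)\to0$. Steps 1 and 2 give $G_I(t)\le C$. If $t\ge t_1$, then
$g=1/\beta+O(1)$ and $\log t\ge1/\beta-C$, as required. If $t<t_1$, then
$\log t\le1/\beta+O(L)$, and \eqref{eq:eg} gives $c\beta t\le e^{g(t)}\le Ct$.
This suffices when $\beta\log t\ge\frac12$. When $\beta\log t<\frac12$, we have
$Y_l'\ge\frac14$ on $[t_*,t]$, so \eqref{eq:g} gives $e^{g(t)}\asymp t$.

\emph{Step 4: proof of (b).} Now $t<t_1$. On $[t_*,t]$ we have $e^g\le Ct$, so
$Y_l'\ge c$ and $Y_l\ge cs$ for $l\in I$. By (F2), the invalid $Y_l$ differ by at
most $C(1+\beta s)$, so their ratios tend to one uniformly. Let
$J=[t_*+t/\log t,\,t]$. On $J$ we have $ct/\log t\le e^g\le Ct$, so
$\beta g\to\tau$ uniformly. Also $G_V\to0$ uniformly on $J$, by \eqref{eq:GV}.
Consequently, uniformly on $J$,
\[
\pi_le^g\to Q:=\frac{(\prod_I\mu_z)^{1/k}}{\mu(V)}\quad(l\in I),\qquad
\frac d{dt}e^g\to\frac Mm\,Q(1-\tau).
\]
At the left endpoint of $J$, $e^g=o(t)$ by \eqref{eq:eg}. Integrating over $J$
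proves (b).

\emph{Step 5: proof of (c).} Sufficiency follows from \eqref{eq:X} and the upper
bound on $t_1$. For necessity, let $t_2$ be the first time after $t_*$ at which
$\|X\|=1$. Between $t_*$ and $t_2$ we have $\|X\|>1$. Since
$g(t_2)=1/\beta+O(1)$, Step~1 gives $t_2\ge ce^{1/\beta}$. After $t_2$,
Lemma~\ref{lem:stable} gives $\|X\|\le2$, and \eqref{eq:GV} gives
$G_V\le C\beta^\nu$.

Put $U=\|(X_l)_{l\in I}\|+\beta^\nu$. The coordinates of $X$ sum to zero, so
$\|X\|\le CU$ after $t_2$. In particular, $U(t_2)\ge c$. For $l\in I$,
\eqref{eq:one} gives $|\dot X_l|\le C\beta e^{-1/\beta}(\|X\|+\beta)$. Hence
$\dot U\ge-C\beta e^{-1/\beta}U$, and for $t\ge t_2$,
\[
\|X(t)\|\ge c\exp\big(-C\beta e^{-1/\beta}t\big)-\beta^\nu .
\]
Thus $X(t)$ stays away from zero along any subsequence on which
$\beta e^{-1/\beta}t$ is bounded.
\end{proof}

\subsection{Collapse and recovery with an ideal decoder}

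Let $\cT,j,\rho,\Delta_z$ and $T$ be as in \eqref{eq:T} with $\kappa=1$, and set
$h=(\rho\one_{\cT}+\one_V)/(1+\rho)$.

\begin{lemma}\label{lem:ideal}
If $r\equiv\one_V$, the system is balanced at some time. Moreover, for fixed
$\eta\in(0,1)$ and $t\to\infty$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $t\le(1-\eta)T$, then $a_z-a_l=(h_z-h_l)\log t+O(1)$ for all $z,l$, and
$a$ is constant on $\cT$.
\item If $t\ge(1+\eta)T$, then conclusion (a) of Lemma~\ref{lem:late} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: preliminary bounds.} Label the strategies so that $1\in\cT$, and
let $N=V\setminus\cT$. By (F2), $Y_1=\min_VY_z$ and $Y_z\equiv Y_1$ on $\cT$. We
work in the range $s\le\beta^{-2}$, where $|a_z|\le CL$ by (F1).

For $l\in I$, \eqref{eq:Y} gives $(Y_l-Y_1)'=1+O(\beta L)$. We also have
$Y_1^m\prod_IY_l\le1/\Pi$, and all $Y_z\asymp1$ for bounded $s$. Hence
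\begin{equation}\label{eq:basic}
Y_1\le C(1+s)^{-k/m},\qquad Y_l=(1+o(1))s+O(1)\asymp1+s\quad(l\in I).
\end{equation}
For $z\in N$, let $D_z=Y_z-Y_1\ge0$. Then $D_z(0)=\Delta_z$ and
$D_z'=-\beta(a_1-a_z)$. By (F2), $D_z$ can increase only while $D_z\le CY_1$, so
\begin{equation}\label{eq:barrier}
D_z(s)\le\max\{D_z(\tilde s),\,C(1+\tilde s)^{-k/m}\}\qquad(\tilde s\le s).
\end{equation}
In particular, $Y_z\le C$ on $V$. The fixed product now gives
\begin{equation}\label{eq:Z}
Z\asymp\frac1{Y_1}=\Big(\Pi\prod_NY_z\prod_IY_l\Big)^{1/j}\le C(1+s)^\rho .
\end{equation}

Suppose $N=\emptyset$. Then $Z\asymp(1+s)^\rho$ and $1+t\asymp(1+s)^{1+\rho}$.
Hence $G_V=0$, $G_I\le C$ and $g=\log(1+t)+O(1)$ for $s\le\beta^{-2}$. The system
is balanced at $s_*=1/\beta$, and Lemma~\ref{lem:late} covers $s>\beta^{-2}$.
This proves the lemma in this case, so assume $N\ne\emptyset$.

\emph{Step 2: collapse.} Put $\Delta=\min_N\Delta_z$ and $\lambda=\rho\beta L$,
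and fix $\epsilon\in(0,\Delta/2)$. Constants in this step may depend on
$\epsilon$. While $s\le\Delta/\lambda$ and all $D_z\ge\epsilon/2$, we have
$Y_z\asymp1$ on $N$, and \eqref{eq:Z} gives $Y_1\asymp(1+s)^{-\rho}$. Thus, for
$z\in N$ and $l\in I$,
\begin{equation}\label{eq:early}
\begin{gathered}
a_1-a_z=\rho\log(1+s)+O(1),\qquad a_z-a_l=\log(1+s)+O(1),\\
1+t\asymp(1+s)^{1+\rho}.
\end{gathered}
\end{equation}
Integrating $D_z'$ gives, uniformly in this range,
\[
D_z=\Delta_z-\rho\beta s\log(1+s)+O(\beta s)=\Delta_z-\lambda s+o(1).
\]
For the last equality, note that $\log(1+s)/L\to1$ uniformly when
$1/L\le\lambda s\le\Delta$, and that both subtracted terms are $O(1/L)$ when
$\lambda s\le1/L$. The estimates therefore persist up to
$s_0=(\Delta-\epsilon)/\lambda$.

At $s=\zeta/\lambda$ with fixed $\zeta\in(0,\Delta-\epsilon]$, we have $Y_1\to0$
and $Z=(1+o(1))j/Y_1$. Since $t=\int Z\,ds$, \eqref{eq:Z} and bounded convergence
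give
\[
\lambda^{1+\rho}\,t(s_0)\longrightarrow
j\int_0^{\Delta-\epsilon}\Big(\Pi\,\zeta^k\prod_N(\Delta_z-\zeta)\Big)^{1/j}d\zeta .
\]
So $t(s_0)/T$ has a limit, which tends to one as $\epsilon\downarrow0$. Choosing
$\epsilon$ small in terms of $\eta$, we obtain (a) from \eqref{eq:early}.

\emph{Step 3: recovery.} Choose $z\in N$ with $\Delta_z=\Delta$, and let
$\alpha=k/(2m)$. We have $D_z(s_0)=\epsilon+o(1)$, $D_z\ge0$ and
$D_z'=-\beta(a_1-a_z)$. Hence $a_1-a_z\le\alpha L$ at some
$s_1\in[s_0,\,s_0+2\epsilon/(\alpha\beta L)]$. At that point, \eqref{eq:basic}
gives
\[
Y_z\le C\beta^{-\alpha}Y_1\le C\beta^{-\alpha}(\beta L)^{2\alpha}\le\beta^{\alpha/2}.
\]
By \eqref{eq:barrier}, $Y_z\le C\beta^{\alpha/2}$ on $[s_1,\beta^{-2}]$. There,
\eqref{eq:Z} improves to $Z\le C\beta^{\alpha/(2j)}s^\rho$. Integrating the two
bounds on $Z$ gives, with $C$ independent of $\epsilon$,
\[
t(s_1)-t(s_0)\le C\epsilon T,\qquad t(2L/\beta)-t(s_1)=o(T).
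\]
As $\epsilon$ is arbitrary, $t(s)=(1+o(1))T$ uniformly for
$s\in[L/\beta,2L/\beta]$.

Finally, let $z$ be a valid strategy of least base probability, so that
$Y_z=\max_VY$ by (F2). Since $0\le D_z\le C$, there is
$s_*\in[L/\beta,2L/\beta]$ at which $a_1-a_z\le1$. At this point all valid $Y$
are comparable, so $G_V\le C$. By \eqref{eq:basic}, the system is balanced at
$t_*=(1+o(1))T$. Since $j<m$, we have $M/m<1+\rho$ and $s_*^{M/m}=o(T)$.
Lemma~\ref{lem:late} therefore applies whenever $t\ge(1+\eta)T$, which proves (b).
\end{proof}

\subsection{Learned answers}

\begin{lemma}\label{lem:learned}
If the answer features are orthogonal as in Assumption~\ref{ass:orth}, the
system is balanced at some time.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ideal}, we may assume $\cA(x)\ne\cY$. For $z\in V$, the answer
logits at $(x,z)$ solve their own copy of \eqref{eq:one}, with rewards
$\one_{\cA(x)}$. This copy runs in the time $\sigma_z=c_z\int\pi_z\,dt$, where
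$c_z=\|\phi(x,z)\|^2/\|\phi(x)\|^2$. Its invalid mass is $\delta_z=1-r_z$. With
$\bar\sigma=\beta^{-|\cY|-2}$, we claim that for small $\beta$,
\begin{equation}\label{eq:delta}
\delta_z\le\beta^2\quad\text{whenever }\sigma_z\ge\bar\sigma,\qquad
\int_0^{\bar\sigma}\delta_z\,d\sigma_z\le CL .
\end{equation}

For the first bound, apply Lemma~\ref{lem:ideal}(b) to the copy. Along every
choice of times $\sigma_z\ge\bar\sigma$, its gap is eventually at least $3L$ and
its two spreads are bounded, so $\delta_z=O(\beta^3)$. For the second, note that
the regularized objective of the copy does not decrease, so $r_z\ge r_z(0)$. Up
to time $\bar\sigma$, its logit increments are $O(L)$ by (F1). By \eqref{eq:g},
its gap then grows at rate at least $c\,\delta_z(r_z-O(\beta L))\ge c\,\delta_z$.
That gap is $O(L)$, which proves \eqref{eq:delta}.

Return to the strategy stage. We have
$\bar a-a_z=\KL(\pi\|\mu)+\log(\mu_zY_zZ)$, so \eqref{eq:Y} gives
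\begin{equation}\label{eq:Yup}
Y_z'\le\delta_z-\beta\log(\mu_zY_zZ),\qquad \sigma_z'=c_z/Y_z\qquad(z\in V).
\end{equation}
Since $Z\ge c$, it follows that $d\log Y_z/d\sigma_z\le\delta_z/c_z$ whenever
$Y_z$ exceeds a suitable constant. By \eqref{eq:delta}, $Y_z\le\beta^{-C}$ until
$\sigma_z$ reaches $\bar\sigma$. By \eqref{eq:Yup}, this takes clock time
polynomial in $1/\beta$. Hence there is $s_0=\beta^{-C}\ge1/\beta$ such that
$\delta_z\le\beta^2$ for all $z\in V$ and $s\ge s_0$.

On $[s_0,s_0\beta^{-3}]$, (F1) and \eqref{eq:Y} give $(Y_l-Y_z)'=1+O(\beta L)$
for $l\in I$ and $z\in V$. All $Y$ are $O(s_0)$ at $s_0$, so $Y_l\asymp s$ on
$[s_0/\beta,s_0\beta^{-3}]$. Next, $Z\ge1/\min_VY$. By \eqref{eq:Yup}, $\max_VY$
decreases at rate at least $\beta$ while $\max_VY/\min_VY$ exceeds a suitable
constant. Its value at $s_0/\beta$ is $O(s_0/\beta)$, and it stays positive.
Hence the ratio is bounded at some $s_*\in[s_0/\beta,\,Cs_0/\beta^2]$. The system
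is balanced there.
\end{proof}

\subsection{From training prompts to targets}

We restore the index $i$ and the original time, so that prompt $i$ is evaluated
at time $\kappa_it$. By \eqref{eq:project}, the logit increment of strategy $z$
at $x'$ is $\sum_ic(x',x_i)a_{iz}$.

\begin{proof}[Proof of Theorem~\ref{thm:time}]
By Lemmas~\ref{lem:ideal} and~\ref{lem:learned}, every prompt is balanced at some
time, and by (F1) this time is polynomial in $1/\beta$. Choose $A$ so large that
$t_*$ and $s_*^{M/m_i}$ are $o(\beta^{-A})$ for every prompt.

Let $t\ge\beta^{-A}$. By Lemma~\ref{lem:late}(a), up to a shift independent of $z$,
\[
a_{iz}=\big(\one_{z\in\cM_i}+o(1)\big)\min\{\log t,1/\beta\}.
\]
This proves (I). In case (II), Lemma~\ref{lem:late}(a,b) gives
\[
\frac{\pi_{\theta_t}(z|x_i)}{\pi_0(z|x_i)}=(1+o(1))\times
\begin{cases}
1/\pi_0(\cM_i|x_i),&z\in\cM_i,\\
m_i\big/\big[M(1-\tau)\kappa_it\,\pi_0(z|x_i)\big],&z\notin\cM_i.
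\end{cases}
\]
Insert this into \eqref{eq:identity}. The power of $t$ is largest exactly on
$\cS(x')$, and the remaining factors give (II).

For (III), Theorem~\ref{thm:transfer} gives
$\theta^\beta_\infty=\theta_0+v^\star/\beta+o(1)$. Hence
$\theta_t-\theta^\beta_\infty\to0$ if and only if $X\to0$ on every prompt. Along
subsequences with $t\ge\beta^{-A}$, apply Lemma~\ref{lem:late}(c). Along
subsequences with $t<\beta^{-A}$, (F1) gives $a_{iz}=O(L)$, and both conditions
in (III) fail.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:switch}]
The limits on training prompts follow from Lemma~\ref{lem:ideal}. Let $h_i$ be
the vector $h$ of that lemma on early prompts, and $\one_{\cM_i}$ on late
prompts. If some prompt is early, then $\log t=O(L)$, so
$\min\{\log t,1/\beta\}=\log t$. In all cases, up to a shift independent of $z$,
\[
a_{iz}=\big(h_{iz}+o(1)\big)\min\{\log t,1/\beta\}.
\]
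The last factor tends to infinity, so the target policy concentrates on the
maximizers of $\sum_ic(x',x_i)h_{iz}$.
\end{proof}

\end{document}
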